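# On the Sample Complexity of Smoothly Varying Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many independent observations are needed to recover the graph of a smoothly varying $p$-dimensional Gaussian distribution at a given time. Suppose that eigenvalues are bounded above and below, degrees are at most $d$, the edges to be recovered have weight at least $\kappa$, and the time is regular, which excludes at most countably many times. If the entries of the precision matrix are $\beta$-Hölder, the answer is $\kappa^{-2}(\kappa^{-1}+\sqrt{d/\kappa})^{1/\beta}\log p$. If the entries of the covariance matrix are $\beta$-Hölder and $d\lesssim\kappa^{-2}$, it is $\kappa^{-2}(d/\kappa)^{1/\beta}\log p$. One polynomial-time procedure attains both rates without an irrepresentable condition. The lower bounds hold for small $\kappa$ and $p$ polynomially large in $d$. For smooth covariances and $n/\log p$ polynomially large in $d$, we also find the optimal accuracy for each individual edge of each model. It is governed by the $\ell_{(2\beta+1)/(\beta+1)}$ norms of two rows of the precision matrix.

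## 1 Introduction

Gaussian graphical models are a standard way of turning multivariate measurements into a network. If $\mathbf X\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$, then $X_a$ and $X_b$ are conditionally independent given the other variables exactly when $\omega_{ab}=0$. The remaining pairs are the edges of a graph on $V=\{1,\dots,p\}$.

Recovery of this graph from an *i.i.d.* sample is well understood. Convex procedures succeed under irrepresentable conditions (Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011), greedy procedures under eigenvalue conditions (Johnson et al., 2012), and exhaustive search without either (Misra et al., 2020). When eigenvalues are bounded and all edges have weight at least $\kappa$, order $\kappa^{-2}\log p$ observations are necessary (Wang et al., 2010) and sufficient, whatever the degree.

Many networks change while they are observed. Zhou et al. (2008) proposed the model of independent observations

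$$\mathbf x^i\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^{t_i}),\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

in which $\boldsymbol\Sigma^t$ is smooth in $t$ and $\boldsymbol\Omega^t=(\boldsymbol\Sigma^t)^{-1}$ defines a graph $G^t$. Kolar and Xing (2011) asked when $G^\tau$ can be recovered at a given time $\tau$. They assumed twice differentiable covariances, maximum degree $d$ and irrepresentable conditions. Their guarantees require $n\gtrsim(d^3+\kappa^{-3})(\log p)^{3/2}$ for penalized likelihood and $n\gtrsim\kappa^{-3}(d\log p)^{3/2}$ for neighborhood selection.

Later work treated dependent observations (Xu et al., 2020) and fast computation (Fattahi and Gómez, 2021). Closest to our question, Lu et al. (2018) found the optimal entrywise rate in $n$ and $p$ when the absolute row sums of $\boldsymbol\Omega^t$ are bounded by a constant. These sums can be of order $\sqrt d$, so the role of the degree remained open.

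We show that the optimal sample size is of order

$$n_\Omega=\frac{\log p}{\kappa^2}\Big(\frac1\kappa+\sqrt{\frac d\kappa}\Big)^{1/\beta}\qquad\text{or}\qquad n_\Sigma=\frac{\log p}{\kappa^2}\Big(\frac d\kappa\Big)^{1/\beta},\tag{2}$$

according to whether the entries of $\boldsymbol\Omega^t$ or of $\boldsymbol\Sigma^t$ have smoothness $\beta$. The upper bounds (Theorem 1) assume bounded eigenvalues and a regular time $\tau$. The lower bounds (Theorem 5) need small $\kappa$, $p$ polynomially large in $d$ and, for $n_\Sigma$, $d\lesssim\kappa^{-2}$.

Thus time variation creates a polynomial cost in the degree that the static problem does not have. For smooth precision matrices this cost begins at $d\asymp1/\kappa$. It is caused by edges that are *absent* at time $\tau$, and it arises even when $G^\tau$ is a matching.

For smooth covariances we also go beyond the worst case (Theorem 7). Once $n/\log p$ is polynomially large in $d$, the optimal accuracy for the pair $(a,b)$ at $\beta=2$ is

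$$\|\boldsymbol\omega^\tau_a\|_{5/3}\,\|\boldsymbol\omega^\tau_b\|_{5/3}\,(\log p/n)^{2/5},$$

where $\boldsymbol\omega_a^\tau$ is row $a$ of $\boldsymbol\Omega^\tau$. We attain it by giving each covariance entry its own bandwidth, although all entries are equally smooth.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the entrywise $\ell_q$ norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The neighbors of $a$ in $G^\tau$ form the set $N_a$. Throughout, $p\ge3$, $d\ge1$ and $0<\kappa\le1$.

Positive constants $c,C$ may change from line to line. They depend only on the parameters $\beta,M,\Lambda,\ell$ introduced below. An event holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any fixed power of $1/p$ by adjusting constants. Union bounds over nodes and pairs are then implicit.

## 2 Local stepwise estimation

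This section gives a procedure that attains both rates in (2). We begin with the assumptions on the path $t\mapsto\boldsymbol\Sigma^t$. Fix $\Lambda\ge2$.

**Assumption C:** For all $t\in[0,1]$, the eigenvalues of $\boldsymbol\Sigma^t$ lie in $[1/\Lambda,\Lambda]$ and $G^t$ has maximum degree at most $d$.

For $\beta,M>0$ put $\ell_\beta=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,M)$ consist of the functions on $[0,1]$ whose derivatives of orders $1,\dots,\ell_\beta$ are bounded by $M$ and which satisfy $|f^{(\ell_\beta)}(s)-f^{(\ell_\beta)}(t)|\le M|s-t|^{\beta-\ell_\beta}$. Taylor polynomials have degree $\ell_\beta$ and are taken at $\tau$ unless stated otherwise.

**Assumption S$_\Omega$:** Every entry of $\boldsymbol\Omega^t$ belongs to $\mathcal H(\beta,M)$.

**Assumption S$_\Sigma$:** Every entry of $\boldsymbol\Sigma^t$ belongs to $\mathcal H(\beta,M)$.

These are alternatives. The smoothness condition of Kolar and Xing (2011) implies **S**$_\Sigma$ with $\beta=2$.

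**Assumption B:** Every edge of $G^\tau$ satisfies $|\omega_{ab}^\tau|\ge\kappa$.

Since $\|\boldsymbol\omega_a^\tau\|\le\Lambda$, assumptions **C** and **B** force $|N_a|\le\Lambda^2/\kappa^2$.

**Assumption R:** The time $\tau$ is *regular*: every entry of $\boldsymbol\Omega^t$ that vanishes at $\tau$ has a zero Taylor polynomial.

A zero with a nonzero Taylor polynomial is isolated. So **R** only rules out an edge that is absent at $\tau$ and present at all nearby times, and it holds at all but countably many times. It is automatic if $\beta\le1$ or if the graph is constant on some neighborhood of $\tau$, however small.

The procedure takes as input $\kappa$, $\Lambda$ and a polynomial degree $\ell\ge0$. Set

$$\mu=c_0\kappa^2,\qquad m=\lceil C_0\kappa^{-2}\log p\rceil,\qquad K=2\ell+2,\qquad h=Km/n.$$

We use the window $[\tau,\tau+h]$ when $\tau\le1/2$, and its mirror image otherwise. We describe the first case. Write $u=(t-\tau)/h$ and divide the window into blocks

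$$I_j=\{i:j/K<u_i\le(j+1)/K\},\qquad 0\le j<K,$$

each containing $m$ observations. Within a block, $\mathbf X_a$ is the vector of observations of variable $a$. For $S\subset V$, the matrix $\mathbf Z_S$ has columns $(u_i^kx_c^i)_i$ for $c\in S$ and $0\le k\le\ell$. Let $\boldsymbol\Pi_S$ project onto the orthogonal complement of these columns.

1. **Selection.** On block $I_1$, for each $a$, consider $F(S)=\|\boldsymbol\Pi_S\mathbf X_a\|^2/m+\mu|S|$ for $S\subset V\setminus\{a\}$. Start from $\emptyset$. Add or delete one variable as long as this lowers $F$ by at least $\mu/2$, for at most $s=\lfloor4\Lambda/\mu\rfloor$ steps. Call the result $\hat S_a$.

2. **Residual covariances.** For each pair $a\ne b$, put $S=(\hat S_a\cup\hat S_b)\setminus\{a,b\}$. On each block $I_{2j}$, $0\le j\le\ell$, compute a number and a probability measure,
$$T_j=\frac{\mathbf X_a'\boldsymbol\Pi_S\mathbf X_b}{\operatorname{tr}\boldsymbol\Pi_S},\qquad \nu_j=\sum_{i\in I_{2j}}\frac{(\boldsymbol\Pi_S)_{ii}}{\operatorname{tr}\boldsymbol\Pi_S}\,\delta_{u_i}.$$

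3. **Extrapolation.** Find the polynomial $\hat P_{ab}$ of degree at most $\ell$ with $\int\hat P_{ab}\,d\nu_j=T_j$ for all $j$. Include $(a,b)$ in $\hat G$ if $|\hat P_{ab}(0)|>\kappa/(2\Lambda^2)$.

The ingredients have static precedents. Step 1 is a forward-backward search (Zhang, 2011; Johnson et al., 2012). Step 2 combines double selection (Belloni et al., 2014) with the pairwise regression of Ren et al. (2015).

**Theorem 1.** *There are $c_0,C_0$, depending only on $\Lambda$ and $\ell$, with the following property. Assume* **C**, **B** *and $\beta\le\ell+1$. Then $\mathbb P[\hat G\ne G^\tau]\le p^{-2}$ in each of these cases:*

*(a)* **S**$_\Omega$ *and* **R** *hold, and $n\ge Cn_\Omega$.*

*(b)* **S**$_\Sigma$ *holds, either* **R** *holds or $\beta\le2$, and $n\ge Cn_\Sigma$.*

The running time is $p^2$ times a polynomial in $m$. The procedure does not use $d$, $M$ or the exact value of $\beta$, and it need not know which matrix is smooth.

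For twice differentiable covariances, Theorem 1 requires $n\gtrsim d^{1/2}\kappa^{-5/2}\log p$ at any time $\tau$. This is smaller than both sample sizes of Kolar and Xing (2011), and it needs no irrepresentable condition or bound on row sums.

### 2.1 Proof of Theorem 1

The main point is that selection need not be exact. Errors in the regressions of $X_a$ and $X_b$ bias $T_j$ only through their product, so each may be of order $\sqrt\kappa$.

For $A\subset V$ with $|A|\in\{1,2\}$, define

$$\boldsymbol\Gamma_A^t=(\boldsymbol\Omega_{AA}^t)^{-1},\qquad\mathbf B_A^t=-\boldsymbol\Gamma_A^t\boldsymbol\Omega^t_{AA^c}.$$

Then $\mathbf x^i_A=\mathbf B_A^{t_i}\mathbf x^i_{A^c}+\mathbf e^i$, where $\mathbf e^i\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma_A^{t_i})$ is independent of $\mathbf x^i_{A^c}$.

For $0<\eta\le1$, say that *condition* $(\mathcal P_\eta)$ holds if $h\le1/2$ and, for each such $A$, there are matrix polynomials $\mathbf Q_A,\mathbf P_A$ of degree at most $\ell$ with three properties:

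- They equal $\mathbf B_A^\tau$ and $\boldsymbol\Gamma_A^\tau$, respectively, at $u=0$.
- For $A=\{a\}$, the polynomial $\mathbf Q_a$ is supported on $N_a$.
- Throughout the window,
$$\|\mathbf B_A^t-\mathbf Q_A(u)\|\le\eta\sqrt\kappa,\qquad\|\boldsymbol\Gamma_A^t-\mathbf P_A(u)\|\le\eta\kappa.\tag{3}$$

In the next two propositions, constants depend only on $\Lambda$ and $\ell$. We first take $c_0$ small and then $C_0$ large, and write $\lambda=\sqrt{\log p/m}$.

**Proposition 2.** *Assume* **C**, **B** *and $(\mathcal P_\eta)$. W.h.p., for every $a$ and every $t$ in the window, the entries of $\mathbf B_a^t$ outside $\hat S_a$ have Euclidean norm at most $C\eta\sqrt\kappa$.*

*Proof.* Write $N=N_a$ and $\hat S=\hat S_a$. By Lemma 8 in the supplementary material, w.h.p.

$$c\|\boldsymbol\gamma\|^2\le\|\mathbf Z_U\boldsymbol\gamma\|^2/m\le C\|\boldsymbol\gamma\|^2\tag{4}$$

for all $\boldsymbol\gamma$ and all $U\subset V\setminus\{a\}$ with $|U|\le s+\Lambda^2/\kappa^2$. These constants do not depend on $c_0$ or $C_0$.

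On $I_1$ we have $\mathbf X_a=\mathbf Z_N\boldsymbol\gamma^*+\mathbf r+\mathbf e$. Here the group $\boldsymbol\gamma_c^*\in\mathbb R^{\ell+1}$ lists the coefficients of entry $c$ of $\mathbf Q_a$. Its first coordinate is $-\omega^\tau_{ac}/\omega^\tau_{aa}$, so $\|\boldsymbol\gamma_c^*\|\ge\kappa/\Lambda$ for $c\in N$. By (3), the entries of $\mathbf r$ are independent centered Gaussians with variance at most $\Lambda\eta^2\kappa$. Hence $\|\mathbf r\|^2\le Cm\eta^2\kappa$ w.h.p.

Define

$$\tilde{\boldsymbol\gamma}=\boldsymbol\gamma^*+(\mathbf Z_N'\mathbf Z_N)^{-1}\mathbf Z_N'\mathbf e,\qquad\boldsymbol\xi=\boldsymbol\Pi_N\mathbf e.$$

Condition on all variables other than $a$. By (4), each coordinate of $\tilde{\boldsymbol\gamma}-\boldsymbol\gamma^*$ and of $\mathbf Z_c'\boldsymbol\xi/m$ is a centered Gaussian with variance at most $C/m$. So w.h.p.

$$\|\mathbf Z_c'\boldsymbol\xi\|\le Cm\lambda\ \ (c\ne a),\qquad\|\tilde{\boldsymbol\gamma}_c\|\ge\|\boldsymbol\gamma^*_c\|/2\ \ (c\in N).\tag{5}$$

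W.h.p. $F(\emptyset)\le2\Lambda$, and then no permitted move remains when the search stops. Let $\hat{\boldsymbol\gamma}$ be the least squares fit on $\hat S$, with residual $\hat{\mathbf e}$.

For $c\notin\hat S$, adding $c$ lowers the residual sum of squares by less than $3m\mu/2$. By (4) it lowers that sum by at least $\|\mathbf Z_c'\hat{\mathbf e}\|^2/(Cm)$. For $c\in\hat S$, deleting $c$ raises the sum by more than $m\mu/2$ and by at most $\|\mathbf Z_c\hat{\boldsymbol\gamma}_c\|^2$. Therefore

$$\|\mathbf Z_c'\hat{\mathbf e}\|\le Cm\sqrt\mu\ \ (c\notin\hat S),\qquad\|\hat{\boldsymbol\gamma}_c\|^2\ge\mu/C\ \ (c\in\hat S).\tag{6}$$

Put $U=N\cup\hat S$ and $\boldsymbol\Delta=\hat{\boldsymbol\gamma}-\tilde{\boldsymbol\gamma}$, padding both vectors with zeros. Let $k_+=|\hat S\setminus N|$ and $k_-=|N\setminus\hat S|$. We have

$$\mathbf Z_U\boldsymbol\Delta=\mathbf r+\boldsymbol\xi-\hat{\mathbf e},\qquad\mathbf Z_N'\boldsymbol\xi=\mathbf 0,\qquad\mathbf Z_{\hat S}'\hat{\mathbf e}=\mathbf 0.$$

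Take the inner product of the first identity with $\mathbf Z_U\boldsymbol\Delta$. Then (4)–(6) and the Cauchy–Schwarz inequality give

$$\|\boldsymbol\Delta\|^2\le C(\eta^2\kappa+\lambda^2k_++\mu k_-).$$

The lower bounds in (5) and (6) give $\|\boldsymbol\Delta\|^2\ge c(\mu k_++\kappa^2k_-)$. Choose $c_0$ to make $\mu/\kappa^2$ small, and then $C_0$ to make $\lambda^2/\mu$ small. The terms in $k_\pm$ are absorbed, leaving $\|\boldsymbol\Delta\|^2\le C\eta^2\kappa$.

By (5), $\sum_{c\in N\setminus\hat S}\|\boldsymbol\gamma^*_c\|^2\le4\|\boldsymbol\Delta\|^2$. This bounds $\mathbf Q_a(u)$ outside $\hat S$ for all $u\in[0,1]$, and (3) finishes the proof. □

Let $g_{ab}^t=-\omega^t_{ab}/\det\boldsymbol\Omega^t_{AA}$ be the off-diagonal entry of $\boldsymbol\Gamma_A^t$ for $A=\{a,b\}$.

**Proposition 3.** *Under the same assumptions, $\hat P_{ab}$ is well defined, and w.h.p. $|\hat P_{ab}(0)-g_{ab}^\tau|\le C(\eta\kappa+\lambda)$ for all pairs.*

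*Proof.* For large $C_0$ we have $\operatorname{tr}\boldsymbol\Pi_S\ge m-2s(\ell+1)\ge m/2$.

If $P$ is a polynomial of degree at most $\ell$, then $\int P\,d\nu_j=P(v_j)$ for some $v_j\in[2j/K,(2j+1)/K]$. These points are at least $1/K$ apart, so Lagrange interpolation gives

$$\sup_{[0,1]}|P|\le C\max_j\Big|\int P\,d\nu_j\Big|.\tag{7}$$

In particular, the linear system in Step 3 has a unique solution.

Condition on the selection block and on the conclusion of Proposition 2. The set $S$ is now fixed. Column $c$ of $\mathbf B_A^t$ is $\boldsymbol\Gamma_A^t(\omega^t_{aa}B^t_{a,c},\,\omega^t_{bb}B^t_{b,c})'$. Hence the columns outside $S$ have total norm at most $C\eta\sqrt\kappa$. The columns in $S$ are approximated by those of $\mathbf Q_A$, whose contribution is annihilated by $\boldsymbol\Pi_S$. On each even block we therefore have

$$\boldsymbol\Pi_S\mathbf X_a=\boldsymbol\Pi_S(\mathbf r_a+\mathbf e_a),\qquad\boldsymbol\Pi_S\mathbf X_b=\boldsymbol\Pi_S(\mathbf r_b+\mathbf e_b).$$

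Here $\mathbf r_a,\mathbf r_b$ are functions of $\mathbf X_{A^c}$, and their squared norms are at most $Cm\eta^2\kappa$ w.h.p. It follows that $|\mathbf r_a'\boldsymbol\Pi_S\mathbf r_b|\le Cm\eta^2\kappa$.

Now condition also on $\mathbf X_{A^c}$. The two cross terms are centered Gaussians with variance at most $Cm$. The term $\mathbf e_a'\boldsymbol\Pi_S\mathbf e_b$ has mean $\sum_i(\boldsymbol\Pi_S)_{ii}g_{ab}^{t_i}$, and by (14) below it is within $Cm\lambda$ of that mean w.h.p. Thus

$$\Big|T_j-\int g_{ab}\,d\nu_j\Big|\le C(\eta^2\kappa+\lambda).$$

Replace $g_{ab}$ by the off-diagonal entry of $\mathbf P_A$, at cost $\eta\kappa$. Then apply (7) to the difference between that entry and $\hat P_{ab}$. □

The last ingredient is deterministic and is proved in the supplementary material.

**Proposition 4.** *Fix $\eta$, and assume* **C** *and $\beta\le\ell+1$. For a constant $c_\eta>0$, condition $(\mathcal P_\eta)$ holds in each of these cases:*

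*(a)* **S**$_\Omega$ *and* **R** *hold, and $h^\beta\le c_\eta\min(\kappa,\sqrt{\kappa/d})$.*

*(b)* **S**$_\Sigma$ *holds, either* **R** *holds or $\beta\le2$, and $h^\beta\le c_\eta\kappa/d$.*

We have $g_{ab}^\tau=0$ for a non-edge and $|g_{ab}^\tau|\ge\kappa/\Lambda^2$ for an edge. Fix $\eta$ and $C_0$ so that the bound in Proposition 3 is below $\kappa/(2\Lambda^2)$. Since $h=Km/n$, the sample sizes in Theorem 1 imply the conditions of Proposition 4. This proves Theorem 1.

## 3 Lower bounds

We now show that neither sample size can be improved, even with unlimited computation.

**Theorem 5.** *Let $\kappa\le c$ and $p\ge(2d)^C$. In each case below, every estimator of $G^\tau$ errs with probability at least $1/2$ on some path of the stated class.*

*(a) The class is given by* **C**, **B**, **R**, **S**$_\Omega$, *and $n\le cn_\Omega$. The path can be chosen so that $G^\tau$ has maximum degree at most one.*

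*(b) The class is given by* **C**, **B**, **R**, **S**$_\Sigma$, *with $d\le\Lambda^2/\kappa^2$, and $n\le cn_\Sigma$.*

The restriction in (b) allows every degree that $G^\tau$ can have under **C** and **B**.

The mechanism in (a) is the following. An edge needs time $\kappa^{1/\beta}$ to reach weight $\kappa$. The same covariance between its endpoints can be produced by $d$ common neighbors with weights $\sqrt{\kappa/d}$. These can be switched on in time $(\kappa/d)^{1/(2\beta)}$, which is shorter once $d>1/\kappa$. They can therefore imitate the edge everywhere except in a short gap around $\tau$.

Hidden weak coefficients also limit entrywise inference in static models (Ren et al., 2015; Cai and Guo, 2017), and we use the sparse mixture calculation familiar from that work. A minimum signal condition removes the static obstruction, but here it cannot. Wang et al. (2008) found a related effect of a squared nuisance function in variance estimation.

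### 3.1 Proof of Theorem 5

Put $J=\lfloor\sqrt p\rfloor$. We first reduce the problem to a pair of hypotheses.

**Lemma 6.** *Suppose two priors on paths with $J$ nodes are supported in the class and give two different fixed graphs at $\tau$. If the resulting data distributions satisfy $\int\min(dP_0,dP_1)\ge p^{-1/4}$ and $p$ is large, then the conclusion of Theorem 5 holds for that class.*

*Proof.* Take $J$ independent groups of $J$ nodes, and let any remaining variables be independent standard normals. In each group, choose one of the priors by a fair coin. The posterior factorizes over groups, so the best probability of guessing all coins is at most $(1-p^{-1/4}/2)^J\le1/2$. □

Fix a smooth function $0\le\psi\le1$, supported in $[-1,1]$, with $\psi(0)=1$. We use two elementary facts. First, if $f$ is smooth with derivatives bounded by constants, then

$$\alpha f\big((t-\tau)/w\big)\in\mathcal H(\beta,M)\quad\text{whenever}\quad C|\alpha|^{1/\beta}\le w\le1.\tag{8}$$

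Second, for two paths with eigenvalues bounded above and below, the data distributions satisfy

$$\mathrm{KL}(P,\tilde P)\le C\sum_i\|\boldsymbol\Sigma^{t_i}-\tilde{\boldsymbol\Sigma}^{t_i}\|^2,\qquad\int\min(dP,d\tilde P)\ge\tfrac12e^{-\mathrm{KL}(P,\tilde P)}.\tag{9}$$

The last inequality is Lemma 2.6 of Tsybakov (2009). Suppose the paths differ by at most $C\kappa$ in Frobenius norm, and only on an interval of length at most $4w$. Then $\mathrm{KL}\le C\kappa^2(nw+1)$, so for large $p$

$$nw\kappa^2\le c\log p\quad\Longrightarrow\quad\int\min(dP,d\tilde P)\ge\tfrac12p^{-1/100}.\tag{10}$$

In the constructions below, unspecified variables are independent standard normals.

**A single edge.** Let $w_0=C\kappa^{1/\beta}$ and $\rho(t)=2\kappa\,\psi^2((t-\tau)/w_0)$. Under $P_1$, give two variables $a,b$ the covariance $\mathbf I+\rho(t)\mathbf 1\mathbf 1'$. Their precision matrix is $\mathbf I-\frac{\rho}{1+2\rho}\mathbf 1\mathbf 1'$. For small $\kappa$, this path satisfies **C**, **B**, **R** and, by (8), both smoothness assumptions.

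Compare it with the constant identity matrix. By (10) and Lemma 6, recovery fails when $n\le c\kappa^{-2-1/\beta}\log p$. This proves (a) for $d\kappa<8$, and (b) for $d=1$.

**Transient common neighbors.** Suppose $d\kappa\ge8$, and keep the same $P_1$. Put

$$k=\lfloor(d-1)/2\rfloor,\qquad\delta=\sqrt{2\kappa/k}\le\kappa,\qquad w=C\delta^{1/\beta}\le w_0.$$

Choose a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\phi^2(x-j)=1$. Write $\phi_j(t)=\phi((t-\tau)/w-j)$, and let $\mathcal J=\{j:2\le|j|\le w_0/w+1\}$. Then $|\mathcal J|\le2d^{1/(2\beta)}$.

Let $W$ be the $J-2$ nodes other than $a,b$. Give each $j\in\mathcal J$ its own pool of $L=\lfloor(J-2)/|\mathcal J|\rfloor$ nodes of $W$. Independently draw a uniform $k$-subset $D_j$ from each pool, and set

$$\boldsymbol\theta(t)=\delta\,\psi\big((t-\tau)/w_0\big)\sum_{j\in\mathcal J}\phi_j(t)\mathbf 1_{D_j}.$$

Given these subsets, let $\mathbf x_W\sim\mathcal N(\mathbf 0,\mathbf I)$ and

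$$x_a=\boldsymbol\theta'\mathbf x_W+\epsilon_a,\qquad x_b=\boldsymbol\theta'\mathbf x_W+\epsilon_b,$$

with independent standard normal errors. Let $P_0$ be the resulting mixture of data distributions. The precision matrix is given by

$$\omega_{aa}=\omega_{bb}=1,\quad\omega_{ab}=0,\quad\boldsymbol\Omega_{Wa}=\boldsymbol\Omega_{Wb}=-\boldsymbol\theta,\quad\boldsymbol\Omega_{WW}=\mathbf I+2\boldsymbol\theta\boldsymbol\theta'.$$

At most two subsets are active at once, so degrees are at most $2k+1\le d$. Since $\|\boldsymbol\theta\|^2\le2\kappa$, assumption **C** holds for small $\kappa$. Assumption **S**$_\Omega$ follows from (8). The graph is empty for $|t-\tau|\le w$, which gives **B** and **R**.

The function $\rho_0(t)=\|\boldsymbol\theta(t)\|^2$ is nonrandom and equals $\rho(t)$ for $|t-\tau|\ge2w$. Define $Q$ like $P_1$, with $\rho_0$ in place of $\rho$. The hypothesis $n\le cn_\Omega$ gives $nw\kappa^2\le c\log p$, so (10) applies to $Q$ and $P_1$.

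It remains to compare $P_0$ with $Q$. For fixed subsets, and also under $Q$, the difference $x_a-x_b$ is $\mathcal N(0,2)$ and independent of $(z,\mathbf x_W)$, where $z=(x_a+x_b)/\sqrt{2+4\rho_0}$. Under $Q$ the vector $(z,\mathbf x_W)$ is standard normal. For fixed subsets its covariance is $\mathbf I+\mathbf E$, where

$$\mathbf E=\begin{pmatrix}0&\mathbf v'\\\mathbf v&\mathbf 0\end{pmatrix},\qquad\mathbf v=\frac{2\boldsymbol\theta}{\sqrt{2+4\rho_0}}.$$

Mark an independent draw of the subsets by a tilde. For one observation, the product of the two likelihood ratios has $Q$-expectation

$$\det(\mathbf I-\mathbf E\tilde{\mathbf E})^{-1/2}=(1-\mathbf v'\tilde{\mathbf v})^{-1}\le\exp(4\boldsymbol\theta'\tilde{\boldsymbol\theta}).$$

Put $\zeta=4\delta^2(2nw+1)$, which is at most $(\log p)/100$. Multiplying over observations gives

$$1+\chi^2(P_0,Q)\le\prod_{j\in\mathcal J}\mathbb E\,e^{\zeta|D_j\cap\tilde D_j|}\le\exp\big(|\mathcal J|k^2e^\zeta/L\big).$$

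The last step bounds a hypergeometric moment generating function by the binomial one (Hoeffding, 1963).

If $p\ge d^{20+10/\beta}$, then $|\mathcal J|^2k^2\le p^{1/10}$. For large $p$ this yields $\chi^2(P_0,Q)\le p^{-1/3}$, and so

$$\int\min(dP_0,dP_1)\ge\tfrac12p^{-1/100}-p^{-1/6}\ge p^{-1/4}.$$

Lemma 6 proves (a).

**A diffuse covariance change.** For (b), let $2\le d\le\Lambda^2/\kappa^2$. Let $k$ be the largest power of two not exceeding $\min(d-1,c/\kappa^2)$, so that $k\asymp d$. Take nodes $a,b$ and a set $D$ of $k$ further nodes. Put $\mathbf f=\mathbf 1_D/\sqrt k$ and $\mathbf y=\mathbf 1_{\{a,b\}}$. Let $\mathbf H$ be the symmetric Sylvester–Hadamard matrix on $D$, and define

$$\boldsymbol\Omega_0=\mathbf I+\tfrac18\big(\mathbf y\mathbf f'+\mathbf f\mathbf y'+\mathbf H/\sqrt k\big).$$

Its eigenvalues lie in $[2/3,4/3]$. Its $(a,b)$ entry is zero, and all other off-diagonal entries on these $k+2$ nodes have magnitude $1/(8\sqrt k)$.

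Let $P_0$ correspond to the constant path $\boldsymbol\Omega_0^{-1}$, and $P_1$ to

$$\boldsymbol\Sigma^t=\boldsymbol\Omega_0^{-1}+\alpha\,\psi\big((t-\tau)/w\big)\mathbf f\mathbf f',\qquad\alpha=128\kappa,\quad w=C(\kappa/k)^{1/\beta}.$$

Both paths satisfy **C**, and they satisfy **S**$_\Sigma$ by (8). Under $P_1$,

$$\boldsymbol\Omega^\tau=\boldsymbol\Omega_0-\frac{\alpha}{1+\alpha\mathbf f'\boldsymbol\Omega_0\mathbf f}(\boldsymbol\Omega_0\mathbf f)(\boldsymbol\Omega_0\mathbf f)'.$$

Entries $a$ and $b$ of $\boldsymbol\Omega_0\mathbf f$ equal $1/8$, so $|\omega_{ab}^\tau|\ge\kappa$. Every other entry moves by at most $2\alpha$, so the existing edges keep weight at least $\kappa$ because $k\kappa^2\le c$. Hence both paths satisfy **B**. All entries that vanish at $\tau$ vanish identically, so both satisfy **R**. Finally, $n\le cn_\Sigma$ gives the premise of (10), and Lemma 6 proves (b).

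## 4 Estimation with entrywise bandwidths

The last construction used particular rows of $\boldsymbol\Omega^\tau$. We now determine how hard each edge of each model is under **S**$_\Sigma$. Assumptions **B** and **R** are not needed, so weak edges are allowed. Put

$$q=\frac{2\beta+1}{\beta+1},\qquad h_0=\Big(\frac{\log p}n\Big)^{1/(2\beta+1)},\qquad\varepsilon_n=h_0^\beta.$$

Split the sample into odd and even indices. On either half, let $\hat\sigma_{jk}(h)=\sum_iW_i(h)x_j^ix_k^i$ be the local polynomial estimate of $\sigma_{jk}^\tau$, with degree $\ell_\beta$ and the box kernel. For $C/n\le h\le1/2$, the weights reproduce polynomials of that degree, vanish for $|t_i-\tau|>h$, and satisfy $|W_i(h)|\le C/(nh)$ (Tsybakov, 2009, §1.6). In particular, the bias is at most $Ch^\beta$.

From the odd half, form $\hat{\boldsymbol\Sigma}=(\hat\sigma_{jk}(h_0))$ and compute the pilot rows of Cai et al. (2011),

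$$\hat{\mathbf u}_a\in\arg\min\big\{\|\mathbf u\|_1:\|\hat{\boldsymbol\Sigma}\mathbf u-\mathbf 1_{\{a\}}\|_\infty\le C\sqrt d\,\varepsilon_n\big\}.$$

For a pair $(a,b)$, put $\mathbf Y=\hat{\mathbf u}_a\hat{\mathbf u}_b'$. Use the even half to compute

$$\hat\omega_{ab}=\hat u_{a,b}+\hat u_{b,a}-\sum_{j,k}Y_{jk}\,\hat\sigma_{jk}(h_{jk}),\qquad h_{jk}=\max\Big\{h_0\Big(\frac{|Y_{jk}|}{\|\mathbf Y\|_q}\Big)^{\frac1{\beta+1}},\ \frac{C\log p}n\Big\}.\tag{11}$$

This is the usual debiasing correction (Janková and van de Geer, 2015), except that each entry is smoothed according to its influence on the target. The choice of bandwidths follows the duality between linear estimation and optimal recovery (Donoho, 1994). Write

$$\Delta_{ab}=\|\boldsymbol\omega_a^\tau\|_q\,\|\boldsymbol\omega_b^\tau\|_q\,\varepsilon_n.$$

**Theorem 7.** *Consider any path satisfying* **C** *and* **S**$_\Sigma$, *and suppose that $d^{\max(2,\,1/(2\beta))}\varepsilon_n\le c$.*

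*(a) With probability at least $1-p^{-2}$, we have $|\hat\omega_{ab}-\omega_{ab}^\tau|\le C\Delta_{ab}$ for all pairs. On the same event, thresholding at a suitable constant times $\|\mathbf Y\|_q\varepsilon_n$ selects no false edge and every edge with $|\omega_{ab}^\tau|\ge C\Delta_{ab}$.*

*(b) For each pair there is a second path, satisfying* **C** *and* **S**$_\Sigma$ *with parameters $(2\Lambda,9d^2,2M)$, whose value of $\Delta_{ab}$ is within a factor $4$ of the first and whose value of $\omega_{ab}^\tau$ differs by at least $c\Delta_{ab}$. Every test between the two paths errs with probability at least $p^{-1/2}/4$ on one of them.*

So at the confidence level in (a), the bound is optimal up to constants around every path, provided competitors may have degree $9d^2$. When $\omega_{ab}^\tau=0$, part (b) is a lower bound for detecting the edge. For $\beta=2$ the sample size condition reads $n\ge Cd^5\log p$.

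Hölder's inequality gives $\Delta_{ab}\le Cd^{1/(2\beta+1)}\varepsilon_n$, which agrees with $n_\Sigma$. With a common bandwidth, the calculation below would give the factor $(\|\boldsymbol\omega_a^\tau\|_1\|\boldsymbol\omega_b^\tau\|_1)^{1/(2\beta+1)}$ instead. This can be larger by a power of $d$, as for rows with $d$ off-diagonal entries of size $d^{-1/q}$.

Bounding the row sums of $\boldsymbol\Sigma^t$, as Kolar and Xing (2011) do, does not in general remove the dependence on $d$. Let $\mathbf A$ be the adjacency matrix of two disjoint complete $L$-ary trees of depth $k$, with roots $a,b$, and take $\boldsymbol\Sigma=\mathbf I-\mathbf A/(4\sqrt L)$. This matrix has unit diagonal, eigenvalues in $[1/2,3/2]$ and absolute row sums at most $1+\sqrt L$. By the Neumann series, each root has precision entry at least $(4\sqrt L)^{-k}$ with each of its $L^k$ leaves. Since $d\asymp L^k$,

$$\Delta_{ab}\ge c\,d^{\frac1{2\beta+1}-\frac{\log16}{\log L}}\,\varepsilon_n.$$

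For a large fixed $L$, this exponent is close to the worst case.

### 4.1 Proof of Theorem 7

Write $\boldsymbol\Sigma=\boldsymbol\Sigma^\tau$, $\boldsymbol\Omega=\boldsymbol\Omega^\tau$ and $\mathbf u_a=\boldsymbol\omega_a^\tau$. Note that $\|\mathbf u_a\|_1\le C\sqrt d$ and $\|\mathbf u_a\|_q\ge1/\Lambda$.

**The pilot.** The bias bound and (14) give $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le C\varepsilon_n$ w.h.p. Then $\mathbf u_a$ is feasible, so $\|\hat{\mathbf u}_a\|_1\le\|\mathbf u_a\|_1$. For $\boldsymbol\delta_a=\hat{\mathbf u}_a-\mathbf u_a$, this implies

$$\|\boldsymbol\delta_a\|_1\le2\sqrt{d+1}\,\|\boldsymbol\delta_a\|,\qquad\|\boldsymbol\Sigma\boldsymbol\delta_a\|_\infty\le C\sqrt d\,\varepsilon_n.$$

Since $\|\boldsymbol\delta_a\|^2\le\Lambda\|\boldsymbol\delta_a\|_1\|\boldsymbol\Sigma\boldsymbol\delta_a\|_\infty$, we get $\|\boldsymbol\delta_a\|\le Cd\varepsilon_n$ and $\|\boldsymbol\delta_a\|_q\le Cd^{3/2}\varepsilon_n\le\|\mathbf u_a\|_q/2$. Consequently

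$$\|\mathbf Y\|_q\,\varepsilon_n\asymp\Delta_{ab},\qquad\|\mathbf Y\|_1\le Cd.\tag{12}$$

**Part (a).** Condition on the pilot. Expanding (11) gives

$$\hat\omega_{ab}-\omega_{ab}^\tau=-\boldsymbol\delta_a'\boldsymbol\Sigma\boldsymbol\delta_b-\sum_{j,k}Y_{jk}\big(\hat\sigma_{jk}(h_{jk})-\sigma^\tau_{jk}\big).\tag{13}$$

The first term has magnitude at most $Cd^2\varepsilon_n^2\le C\Delta_{ab}$. For the sum we use the identities

$$1+\frac\beta{\beta+1}=2-\frac1{\beta+1}=q.$$

Its bias is at most

$$C\sum_{j,k}|Y_{jk}|h_{jk}^\beta\le C\|\mathbf Y\|_qh_0^\beta+Cd\varepsilon_n^{2\beta+1}\le C\Delta_{ab}.$$

Its random part is a centered Gaussian quadratic form whose matrix is block diagonal, with blocks $(Y_{jk}W_i(h_{jk}))_{j,k}$ indexed by $i$. The squared Frobenius norm of this matrix is at most a constant times

$$v=\sum_{j,k}\frac{Y_{jk}^2}{nh_{jk}}\le\frac{\|\mathbf Y\|_q^2}{nh_0}.$$

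Its squared spectral norm is at most $C\sum Y_{jk}^2/(nh_{jk})^2\le Cv/\log p$. By (14), the random part is at most $C\sqrt{v\log p}\le C\|\mathbf Y\|_q\varepsilon_n$ w.h.p. With (12) and (13), this proves both claims of (a).

**Part (b).** The exponent conjugate to $q$ is $q^*=2+1/\beta$. Choose $\mathbf z_a$ on the support of $\mathbf u_a$ with $\|\mathbf z_a\|_{q^*}=1$ and $\mathbf z_a'\mathbf u_a=\|\mathbf u_a\|_q$. Choose $\mathbf z_b$ likewise.

Take $\mathbf z=\mathbf z_a$ if $|\mathbf z_a'\mathbf u_b|\ge\|\mathbf u_b\|_q/2$. Failing that, take $\mathbf z=\mathbf z_b$ if the symmetric inequality holds, and take $\mathbf z=\mathbf z_a+\mathbf z_b$ otherwise. In all cases $\mathbf z$ has at most $2d+2$ nonzero entries, $\|\mathbf z\|_{q^*}\le2$, and

$$|\mathbf z'\mathbf u_a|\,|\mathbf z'\mathbf u_b|\ge\tfrac14\|\mathbf u_a\|_q\|\mathbf u_b\|_q.$$

Put $\alpha=c\varepsilon_n$. Whenever $z_jz_k\ne0$, add to $\sigma_{jk}^t$ the function

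$$\alpha z_jz_k\,\psi\big((t-\tau)/w_{jk}\big),\qquad w_{jk}=C|\alpha z_jz_k|^{1/\beta}.$$

By (8), the new entries belong to $\mathcal H(\beta,2M)$. The perturbation has Frobenius norm at most $C\alpha d$, so the eigenvalues stay in $[1/(2\Lambda),2\Lambda]$. By the Woodbury identity, the precision matrix at time $t$ changes only on the support of $\mathbf z$ and its neighbors in $G^t$. Degrees are therefore at most $d+2(d+1)^2\le9d^2$.

By (9), and since $n\varepsilon_n^{q^*}=\log p$,

$$\mathrm{KL}\le C\sum_{j,k}(\alpha z_jz_k)^2(nw_{jk}+1)\le Cn\alpha^{q^*}+C\alpha^2d^2\le\tfrac12\log p.$$

This gives the bound on tests.

At time $\tau$ the precision matrix changes by $-\alpha\boldsymbol\Omega\mathbf z\mathbf z'\boldsymbol\Omega/(1+\alpha\mathbf z'\boldsymbol\Omega\mathbf z)$. The denominator is at most $2$, so entry $(a,b)$ changes by at least $c\Delta_{ab}$. Row $a$ changes in $\ell_q$ norm by at most

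$$\alpha|\mathbf z'\mathbf u_a|\,\|\boldsymbol\Omega\mathbf z\|_1\le C\alpha d^{3/2}\|\mathbf u_a\|_q\le\|\mathbf u_a\|_q/2,$$

and the same holds for row $b$. This proves (b).

## 5 Discussion

We have found the sample size needed to recover a smoothly varying Gaussian graph, up to constants and under the restrictions of Theorems 1 and 5. In both models it is the static sample size $\kappa^{-2}\log p$ divided by the length of a usable window. That length depends on the degree, but for different reasons. With smooth covariances, many small changes add up along the rows of the precision matrix, and Theorem 7 measures this effect for each edge. With smooth precision matrices, weak edges that exist only at other times can imitate a strong edge at the time of interest.

Several questions remain. We do not know the optimal sample size at irregular times when $\beta>1$ under **S**$_\Omega$, or over the full range of degrees when $\beta>2$ under **S**$_\Sigma$. The transient neighbors need many nodes among which to hide, so the rate may be different when $p$ is comparable to $d$. We have not tried to optimize the sample size condition in Theorem 7. All results assume independent observations and bounded eigenvalues.

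## Supplementary material

### Concentration bounds

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $\boldsymbol\xi$ is a centered Gaussian vector whose covariance has spectral norm at most $\sigma^2$, then for every matrix $\mathbf A$ and $x>0$,

$$\mathbb P\big[|\boldsymbol\xi'\mathbf A\boldsymbol\xi-\mathbb E\boldsymbol\xi'\mathbf A\boldsymbol\xi|>C\sigma^2(\|\mathbf A\|\sqrt x+\|\mathbf A\|_{\rm op}\,x)\big]\le2e^{-x}.\tag{14}$$

**Lemma 8.** *Assume* **C** *and $m\ge Ck\log p$, where $k\ge1$. Then w.h.p. the inequalities (4) hold on $I_1$ for all sets $U$ of size at most $k$, with constants depending only on $\Lambda$ and $\ell$.*

*Proof.* Fix $U$ and a unit vector $\boldsymbol\gamma$. Let $\gamma_c(u)$ be the polynomial with coefficient vector $\boldsymbol\gamma_c$. The entries of $\mathbf Z_U\boldsymbol\gamma$ are independent centered Gaussians, and entry $i$ has variance within a factor $\Lambda$ of $\sum_c\gamma_c(u_i)^2$.

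These variances are at most $C$. Their average is at least $c$, because the $u_i$ form a fine grid on an interval of length $1/K$ and all norms on polynomials of degree at most $\ell$ are equivalent.

By (14), $\|\mathbf Z_U\boldsymbol\gamma\|^2/m$ is within any fixed small constant of its mean, except with probability $2e^{-cm}$. Take a union bound over a $1/4$-net of the unit sphere, of size at most $9^{k(\ell+1)}$, and over at most $(p+1)^k$ sets $U$. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net, which gives the claim. □

### Proof of Proposition 4

Unless stated otherwise, $\mathbf Q_A$ and $\mathbf P_A$ are the Taylor polynomials of $\mathbf B_A^t$ and $\boldsymbol\Gamma_A^t$. Under **R**, column $c$ of $\mathbf Q_A$ vanishes unless $c$ is adjacent to $A$ in $G^\tau$. This gives the support requirement.

**Case (a).** Each entry of $\mathbf B_A^t$ and $\boldsymbol\Gamma_A^t$ is a rational function of at most five entries of $\boldsymbol\Omega^t$, with denominator at least $\Lambda^{-2}$. It therefore belongs to $\mathcal H(\beta,C)$, and its Taylor remainder is at most $Ch^\beta$.

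At time $t$, the matrix $\mathbf B_A^t-\mathbf Q_A(u)$ is supported on the at most $4d$ neighbors of $A$ in $G^t$ or $G^\tau$. The two errors in (3) are thus at most $C\sqrt d\,h^\beta$ and $Ch^\beta$, as required.

**Case (b).** Put $h_1=d^{-1/\beta}/2$, so that $h\le h_1$ for small $c_\eta$. For $U\supset A$ with $|U|\le4d+2$, consider the map

$$x\mapsto\boldsymbol\Sigma_{UU}^{\tau+h_1x},\qquad x\in[0,1].$$

In spectral norm, its derivative of order $\ell_\beta$ has Hölder constant at most $|U|Mh_1^\beta\le6M$. Its Taylor polynomial at any point is therefore bounded by $\Lambda+6M$ on $[0,1]$. Hence all its derivatives up to order $\ell_\beta$ are bounded by $C$.

The product rule gives the same bounds, with larger constants, for its inverse. They also hold for the matrices $\mathbf B^U_A$ and $\boldsymbol\Gamma^U_A$ formed from that inverse as $\mathbf B_A$ and $\boldsymbol\Gamma_A$ are formed from $\boldsymbol\Omega$. On the window, the Taylor remainders of these two matrices are at most $C(h/h_1)^\beta\le Cdh^\beta$. They have at most two rows, so this also holds in Frobenius norm.

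Let $D$ be the set of $c\notin A$ for which some $\omega_{ac}$, $a\in A$, has a nonzero Taylor polynomial. All these entries are nonzero at times slightly larger than $\tau$, so $|D|\le2d$. Fix $t$ in the window, and let $U$ consist of $A$, $D$ and the neighbors of $A$ in $G^t$. At any time, the rows of $(\boldsymbol\Sigma_{UU})^{-1}$ indexed by $A$ are

$$\boldsymbol\Omega_{AU}-\boldsymbol\Omega_{AU^c}(\boldsymbol\Omega_{U^cU^c})^{-1}\boldsymbol\Omega_{U^cU}.$$

The matrix $\boldsymbol\Omega_{AU^c}$ vanishes at $t$ and has a zero Taylor polynomial at $\tau$. So $\mathbf B_A^U$, padded with zeros, and $\boldsymbol\Gamma_A^U$ agree with $\mathbf B_A$ and $\boldsymbol\Gamma_A$ at time $t$, and have the same Taylor polynomials. Both errors in (3) are therefore at most $Cdh^\beta\le\eta\kappa$. This settles the case in which **R** holds.

If $\beta\le2$, keep $\mathbf P_A$ and take the constant polynomial $\mathbf Q_A=\mathbf B_A^\tau$, which has the required support without **R**. The bounds above give

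$$\|\mathbf B_A^t-\mathbf B_A^\tau\|\le C(h/h_1)^{\min(\beta,1)}\le C(h/h_1)^{\beta/2}\le C\sqrt{dh^\beta}\le\eta\sqrt\kappa$$

for small enough $c_\eta$. □
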